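# One Softmax Head Outperforms Deep Linear Attention with Exponentially Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention replaces the softmax kernel by an inner product of $r$ features. Its weakness is usually attributed to memory. Accordingly, known lower bounds for deep networks with arbitrary feature maps stop once $r$ is large enough to store the $n$ input tokens.

We show that the gap persists far beyond that point. One softmax head with logits $O(\log n)$ detects an outlier query–key pair in dimension $d$. Every noise-tolerant bidirectional linear attention network of constant depth needs $\exp(\widetilde\Omega(\sqrt d))$ nonnegative features for this task, whatever its width, masks and token-wise maps. A single layer attains the bound. For signed features we prove a similarly tight bound for cross-attention with an arbitrary context encoder.

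Neither result uses a complexity conjecture.

## 1 Introduction

Large language models rely on softmax attention, whose cost is quadratic in the context length. Linear attention [KVPF20, CLD+21] avoids this cost by computing

$$\mathsf{Att}_i=\frac{\sum_j\langle\varphi_i,\psi_j\rangle v_j}{\sum_j\langle\varphi_i,\psi_j\rangle},\qquad \varphi_i,\psi_j\in\mathbb R^r .$$

Deng, Song, Yuan and Zhou [DSYZ23] hypothesized that some datasets can be classified by softmax attention but not by linear attention. They planted one outlier logit of order $\log n$, and showed that softmax isolates it while one particular linear network dilutes it. Their argument leaves open what other weights, other features or more layers can do.

Later work handles deep networks by counting the bits in the state. This explains nothing once $r\ge n$, when a linear head can copy any token to any position or act as a hash table. So we ask:

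> *If memory is no longer scarce, can several layers of linear attention replace one softmax head?*

### 1.1 Our Result

Call a classifier *robust* if it stays correct under perturbations of size $1/\mathrm{polylog}\,n$ in every head, and its normalizers lie in $\exp(\pm\mathrm{polylog}\,n)$. We allow $\mathrm{polylog}\,n$ heads per layer. Tildes hide factors $\mathrm{polylog}\,n$.

**Theorem 1.1** (Self-attention, informal version of Theorem 6.1). *There are datasets $\mathcal D_0,\mathcal D_1$ of $n$ queries and $n$ keys in $\{\pm1\}^d$ such that*

- *one softmax head with logits $O(\log n)$ classifies them robustly;*
- *at every constant depth and unlimited width, the least number of nonnegative features with which linear attention classifies them robustly is $\exp(\widetilde\Theta(\sqrt d))$.*

Polynomial kernels use signed features. We treat them when one query reads an arbitrarily encoded context.

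**Theorem 1.2** (Cross-attention, informal version of Theorem 6.2). *There are datasets $\mathcal E_0,\mathcal E_1$ of one query and $n$ keys in dimension $4N^7$ such that*

- *one softmax head with logits $O(N\log n)$ classifies them robustly;*
- *at every constant depth and value dimension at most $n/N^3$, the least number of signed features with which a nonnegative kernel classifies them robustly is $\exp(\widetilde\Theta(\sqrt N))$.*

When the dimension is a power of $n$, both lower bounds are $\exp(n^{\Omega(1)})$. They remain so up to depth $c\log\log n$ and $c\log n/\log\log n$ respectively, for a constant $c>0$.

## 2 Related Work

Memory bottlenecks separate softmax from linear attention and recurrent models in [SHT24, AEZ+24, BHBK24, YHL+26]. These bounds never exceed the size of the input. Fine-grained hardness results [AS23, AY25] are conditional and stop at quadratic time.

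The closest work is by Opazo [O26]. It proves exponential feature bounds for one layer, with either a fixed number of heads and an affine readout, or one head and a polynomial readout of fixed degree. Those bounds need no robustness. For several layers, [O26] gives a nearly linear bound on communication. To our knowledge, ours are the first superpolynomial feature bounds for multi-layer linear attention with arbitrary token-wise maps.

Our proofs borrow several ideas. For Theorem 1.1:

- The dataset is a form of the light bulb problem [V88], and Lemma 4.1 is in the spirit of [CR12].
- Freezing inputs until each state depends on few of them follows [FMW87, H20].
- Entering or deleting a rectangle comes from [IW10], and amplification by powers from [GW16].
- Lemma A.4 is a martingale form of Finner's inequality [F92].

Theorem 1.2 uses a pattern-matrix version [S11, RS10] of the Minsky–Papert function [MP69]. It also uses the sensitivity argument of [NS94] and a direct-sum step as in [MNSW98].

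**Roadmap.** Section 3 gives definitions. Section 4 proves a property of the first dataset. Section 5 proves the upper bounds. Section 6 states the lower bounds, which are proved in the appendix.

## 3 Preliminary

**Notations.** Logarithms are natural, and $n$ is larger than an absolute constant. A network has $L$ layers, $H$ heads per layer and $r\ge2$ features. For $\epsilon\in(0,1/4]$ and $p\ge1$, put
$$\kappa:=Hp\log n/\epsilon .$$
Inequalities between measures are pointwise.

### 3.1 Probability Tools

**Lemma 3.1** (Forward and reverse hypercontractivity, see [O14, MOR+06]). *Let $x,y$ be uniform sign vectors whose coordinate pairs are independent with correlation $\rho\in[0,1)$. For $f,g\ge0$,*
$$\|f\|_{1-\rho}\|g\|_{1-\rho}\le \mathbb E f(x)g(y)\le\|f\|_{1+\rho}\|g\|_{1+\rho}.$$

**Lemma 3.2.** *Let $Y$ count the successes in $k$ adaptive trials, where $k$ is a bounded stopping time. If each conditional success probability is at least $f$, then $\Pr[Y\le fk/2-\lambda]\le e^{-\lambda}$. If each is at most $f$, then $\Pr[Y\ge2fk+\lambda]\le e^{-\lambda}$.*

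*Proof.* In the two cases, $e^{fk/2-Y}$ and $e^{Y-2fk}$ respectively are supermartingales. ∎

### 3.2 Definitions of Functions

**Definition 3.3** (Self-attention network). The input is $x_1,\dots,x_n$. There are $3n$ positions. The initial states of positions $a$, $n+a$ and $2n+a$ are arbitrary functions of $x_a$.

In each layer and head, each position $i$ computes features $\varphi_i,\psi_i\in\mathbb R_{\ge0}^r$ and a value vector $v_i$ from its state. A *row* $\iota$ consists of a head and a position $i$. Its weights and normalizer are
$$w_{\iota j}=M_{\iota j}\langle\varphi_i,\psi_j\rangle,\qquad Z_\iota=\textstyle\sum_jw_{\iota j},$$
where $M\ge0$ is a fixed mask. Its output is $\sum_j\alpha_{\iota j}v_j$ with $\alpha_\iota=w_\iota/Z_\iota$. Each new state is a function of the old state and the $H$ outputs. The label is 1 exactly when $\sum_ig_i(\text{final state of }i)>0$, for real functions $g_i$.

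All maps are arbitrary and may depend on the layer, head and position. States and values have unlimited dimension.

**Definition 3.4** (Robust classification). A *run* is an execution in which each $\alpha_\iota$ is replaced by any probability vector. It is an *$\epsilon$-run* if each replacement is within total variation distance $\epsilon$ of $w_\iota/Z_\iota$. The network *$(\epsilon,p)$-classifies* two datasets if, on each of their inputs,

- all normalizers in every run lie in $[e^{-p},e^p]$;
- every $\epsilon$-run gives the correct label.

The first condition excludes overflow and underflow. The second follows from a Lipschitz bound together with a margin. Some such condition is necessary, since one exact uniform average of wide values reveals the whole input.

**Definition 3.5** (Cross-attention network). The input is a query $q$ and a context $X$. For each layer $\ell$ and head $h$, an arbitrary encoder supplies $2n$ feature vectors $\psi_j(X)\in\mathbb R^r$ and values $v_j(X)$ in the Euclidean unit ball of $\mathbb R^{d_v}$.

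A *transcript* $y=(y_{\ell h})$ lists the vectors received by the query, all in this ball. The query feature $\varphi_{\ell h}\in\mathbb R^r$ is an arbitrary function of $q$ and the transcript before layer $\ell$. Put
$$w_j=\langle\varphi_{\ell h},\psi_j\rangle,\qquad Z_{\ell h}=\textstyle\sum_jw_j,\qquad o_{\ell h}=\sum_jw_jv_j/Z_{\ell h}.$$
The label is an arbitrary function $g(q,y)$. The network *$(\epsilon,p)$-classifies* two datasets if

- $w_j\ge0$ and $Z_{\ell h}\in[e^{-p},e^p]$ for all $q,X,y$;
- on the datasets, the label is correct whenever $\|y_{\ell h}-o_{\ell h}\|\le\epsilon$ for all $\ell,h$.

Softmax networks are defined in the same way, with exponentials of inner products as weights.

### 3.3 Definition of Datasets for Binary Classification

**Definition 3.6** (Self-attention dataset). A token is $x_a=(q_a,k_a)\in\{\pm1\}^{2d}$. Put $s_{ab}=\langle q_a,k_b\rangle/\sqrt{d\log n}$.

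- In $\mathcal D_0$, we have $|s_{ab}|\le3$ for all $a,b\in[n]$.
- In $\mathcal D_1$, one ordered pair has $s_{ab}\in[5,7]$, and all others have $|s_{ab}|\le3$.

**Definition 3.7** (Cross-attention dataset). Let $N\ge2$, and let $N^2$ divide $n$. Split $d=4N^7$ coordinates into $N^2$ groups, each made of $N$ blocks of size $4N^4$.

A key of a group has one entry $\pm1$ in each block of that group and is zero elsewhere. A context has $n/N^2$ keys per group. A query is $q\in\{\pm1\}^d$. The *count* of a key $x$ is $(N+\langle q,x\rangle)/2\in\{0,\dots,N\}$.

- In $\mathcal E_0$, no key has count $N$.
- In $\mathcal E_1$, exactly one key has count $N$.

## 4 Property of Dataset

**Lemma 4.1.** *If the following conditions hold*

- *$d\ge\log^3n$ and $D_*=\sqrt{d/\log n}/100$;*
- *$x_a,x_b$ are independent, each with density at most $e^{D_*}$ relative to the uniform measure,*

*then we have*

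- **Part 1.** $\Pr[|s_{ab}|>3]\le4n^{-4.5}$.
- **Part 2.** $\Pr[s_{ab}\in[5,7],\ |s_{ba}|\le3]\ge n^{-25}$.

*Proof.* Put $\beta=\sqrt{\log n/d}$ and $\rho=7\beta$. For $|u|,|v|\le7$, let $M(u,v)=\mathbb E\,n^{us_{ab}+vs_{ba}}$. If $f,g$ are the two densities, then
$$M(u,v)=\cosh^d(u\beta)\cosh^d(v\beta)\cdot\mathbb Ef(x)g(y).$$
Here $x,y$ are uniform, and their paired coordinates have correlation $\tanh(u\beta)$ or $\tanh(v\beta)$.

These correlations are at most $\rho$ in absolute value. We may make them all equal to $\rho$ by averaging $g$ over independent sign flips, which preserves its mean and its upper bound.

We have $\mathbb Ef^{1+\rho}\le e^{\rho D_*}$ and $\mathbb Ef^{1-\rho}\ge e^{-\rho D_*}$, and likewise for $g$. Lemma 3.1 therefore gives $\mathbb Ef(x)g(y)\in[e^{-0.15},e^{0.15}]$. Also $\cosh^d(u\beta)=(1+o(1))n^{u^2/2}$. Hence
$$\tfrac12n^{(u^2+v^2)/2}\le M(u,v)\le2n^{(u^2+v^2)/2}.$$

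**Proof of Part 1.** Apply Markov's inequality with $M(\pm3,0)$.

**Proof of Part 2.** Reweight the distribution by $n^{6s_{ab}}/M(6,0)$. Using $M(7,0)$ and $M(5,0)$, each of the events $s_{ab}>7$ and $s_{ab}<5$ now has probability at most $4n^{-1/2}$. Using $M(6,\pm3)$, the event $|s_{ba}|>3$ has probability at most $8n^{-4.5}$.

So the desired event has reweighted probability at least $1/2$. Its original probability is at least $\frac12M(6,0)n^{-42}\ge n^{-25}$. ∎

## 5 Binary Classification

### 5.1 Softmax Attention

**Lemma 5.1.** *One softmax head $(1/4,9\log n)$-classifies $\mathcal D_0,\mathcal D_1$. The same holds for $\mathcal E_0,\mathcal E_1$.*

*Proof.* Give every key the value 1, and add a sink position with value 0.

For $\mathcal D_0,\mathcal D_1$, use weights $n^{s_{ab}}$ and sink weight $n^{4.5}$. On $\mathcal D_0$, every output $o_a$ is at most $n^{-1/2}$. On $\mathcal D_1$, some output is at least $1-n^{-1/2}$. Use the readout $\sum_a\max(o_a-1/2,0)$.

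For $\mathcal E_0,\mathcal E_1$, use weights $n^{\langle q,x_j\rangle-N}$ and sink weight $n^{-1/2}$. The same two estimates hold. ∎

### 5.2 Linear Attention

**Lemma 5.2.** *One linear attention head $(1/4,9\log n)$-classifies*

- **Part 1.** *$\mathcal D_0,\mathcal D_1$ with $\exp(O(\sqrt{d\log n}))$ nonnegative features;*
- **Part 2.** *$\mathcal E_0,\mathcal E_1$ with $\exp(O(\sqrt N\log^2n))$ signed features.*

**Proof of Part 1.** We use a Boolean version of the positive random features of [CLD+21]. Let $\beta=\sqrt{\log n/d}$ and $c^2=\tanh\beta$. For uniform $z\in\{\pm1\}^d$, put $\Phi_z(q)=\prod_i(1+cz_iq_i)$. Computing coordinate by coordinate gives $\mathbb E\Phi_z(q)=1$ and
$$A:=\mathbb E\Phi_z(q)\Phi_z(k)=\frac{e^{\beta\langle q,k\rangle}}{\cosh^d\beta}\ge e^{-2\beta d},\qquad \mathbb E\Phi_z(q)^2\Phi_z(k)^2\le e^{4\beta d}A^2 .$$

Set $\Phi_z$ to zero wherever it exceeds $100e^{4\beta d}$. By Markov and Cauchy–Schwarz, the mean of the product drops by at most $A/5$. By Hoeffding's inequality, some $e^{O(\beta d)}$ samples of $z$ then estimate $A$ within a factor 2 for all $4^d$ pairs. Rescale, add one feature for the sink, and argue as in Lemma 5.1.

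**Proof of Part 2.** A scaled Chebyshev polynomial $P$ of degree $O(\sqrt N\log n)$ has $P(N)=1$ and $|P|\le1/n$ on $[0,N-1]$. Use weights $P(\text{count})^2$ and sink weight $n^{-1/2}$. The query features are monomials in $q$. ∎

## 6 Main Results

Below, $C$ is a sufficiently large absolute constant.

**Theorem 6.1** (Self-attention). *If the following conditions hold*

- *a self-attention network $(\epsilon,p)$-classifies $\mathcal D_0,\mathcal D_1$;*
- *$\kappa^{C^L}\le n$,*

*then $\log r\ge\sqrt d/\kappa^{C^L}$.*

**Theorem 6.2** (Cross-attention). *If the following conditions hold*

- *a cross-attention network $(\epsilon,p)$-classifies $\mathcal E_0,\mathcal E_1$;*
- *$d_v\le n/N^3$,*

*then $\log r\ge\sqrt N/\kappa^{CL}$.*

Together with Section 5, these give Theorems 1.1 and 1.2. Signed features do need a different dataset. The kernel $s_{ab}^{2j}$ with a suitable $j=O(\log n)$ separates $\mathcal D_0$ from $\mathcal D_1$ using $d^{O(\log n)}$ of them.

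The proof of Theorem 6.1 turns the dilution seen in [DSYZ23] into an argument against every network. If a kernel with few nonnegative features is sometimes large, then it is typically large under some dense product distribution. By Lemma 4.1, such a distribution rarely produces an outlier. Each row can therefore be given many harmless keys that compete with the outlier. The difficulty is to do this for all rows without disturbing earlier layers. We do it by a random process that preserves the marginal distribution of every token.

## 7 Conclusion

For robust networks, the advantage of softmax is not only a matter of memory. On both datasets, constant depth reduces $\log r$ by at most polylogarithmic factors.

Our bounds require correctness on every input of the datasets, and we prove no average-case bound. Signed features in the bidirectional model remain open. So does the depth range between $\log\log n$ and $\log n$ in Theorem 6.1. With unlimited width, $O(\log n)$ masked layers can gather the whole input.

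## Appendix

**Roadmap.** Section A proves Theorem 6.1, and Section B proves Theorem 6.2. Auxiliary notation is local to each section.

## A Self-Attention Dataset

Suppose that the conditions of Theorem 6.1 hold but $\log r<\sqrt d/\kappa^{C^L}$. Write $\mathcal D=\mathcal D_0\cup\mathcal D_1$.

### A.1 Making a Rare Weight Typical

**Lemma A.1.** *If the following conditions hold*

- *$K(x,y)$ is a sum of $r$ products of a nonnegative function of $x$ and one of $y$;*
- *$\pi$ is a finite mixture of product distributions $\mu^u\times\nu^u$;*
- *$\pi[K\ge4\theta]\ge e^{-t}$, where $\theta>0$ and $t\ge1$ is an integer;*
- *$\delta=e^{-t}r^{-2t}/4$,*

*then there is a finite mixture $\pi'$ of product distributions with*
$$\pi'\le e^{-t}(K/\theta)^{2t}\pi .$$
*Each component $\mu'\times\nu'$ satisfies $\mu'\le\mu^u/\delta$ and $\nu'\le\nu^u/\delta$ for some $u$.*

*Proof.* Expand $K^{2t}$ into $r^{2t}$ products $\Phi(x)\Psi(y)$. For each $u$, replace $\Phi$ by $\min(\Phi,\xi)$, where $\mu^u[\Phi>\xi]\le\delta\le\mu^u[\Phi\ge\xi]$. Treat $\Psi$ likewise under $\nu^u$. Each truncated factor is at most $1/\delta$ times its mean.

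The resulting sum $W_u$ is at most $K^{2t}$. It equals $K^{2t}$ outside a set of $\mu^u\times\nu^u$-measure at most $2r^{2t}\delta=e^{-t}/2$.

Multiply component $u$ of $\pi$ by $W_u$. The total mass is at least $(4\theta)^{2t}e^{-t}/2\ge\theta^{2t}e^t$. Normalizing gives $\pi'$. ∎

### A.2 Definition of the Random Input

**Parameters.** Let $\lambda=\lceil40\log n\rceil$. Define the levels
$$\theta_0=0,\qquad\theta_j=4^{j-1}\epsilon e^{-p}/(16n)\quad(j\ge1).$$
Let $J=O(\kappa)$ be the least index with $\theta_J\ge e^p$.

There is one stage for each layer $\ell$, and we omit the subscript $\ell$ within a stage. Starting from $Q_1=3$, define in increasing order of $\ell$
$$m=2HQ,\quad f=\frac{\epsilon}{1000m},\quad S=\frac\lambda f,\quad R=1+HJS,\quad\Delta=12RQ,\quad Q_{\ell+1}=\Big\lceil\frac{8Q\Delta R}f\Big\rceil .$$
Then define in decreasing order of $\ell$
$$t_\ell=\Big\lceil\lambda+\sum_{j>\ell}(\tau_j+3\Lambda_j)\Big\rceil,\quad T=\lceil t/f\rceil,\quad\tau=3Jt(mJ+1),\quad\Lambda=151HTJQ .$$
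Finally put $\delta=e^{-t}r^{-2t}/4$ and $\gamma=\delta^{mJ+1}<0.1$. Only $\delta$ and $\gamma$ depend on $r$.

We have $Q_{\ell+1}\le(\kappa Q_\ell)^{O(1)}$ and $t_\ell\le L(\kappa Q_L)^{O(1)}t_{\ell+1}$. Therefore
$$D:=\sum_\ell\Lambda_\ell\log(1/\gamma_\ell)\le\kappa^{O(1)^L}\log r .$$
For large $C$, our assumptions give $D+1\le D_*$, $d\ge\log^3n$, $Q_{L+1}\le\sqrt n$ and $L,H,J\le n$.

**State of the process.** Each token $a$ has a distribution $\mu_a$, initially uniform. To *freeze* $a$ is to replace $\mu_a$ by a point mass at a sample from it. Tokens not yet frozen are *live*.

We build a *pruned run* layer by layer. At the start of stage $\ell$, with live set $U$, we maintain three properties.

- Each position has an *owner*. It is either a live token or a private dummy token with a one-point alphabet.
- With the frozen values substituted, the position's state after layer $\ell-1$ depends only on its owner.
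- Each live token owns at most $Q$ positions.

Initially, token $a$ owns positions $a$, $n+a$ and $2n+a$.

A row has the owner of its position. For a row $\iota$ of layer $\ell$ with owner $b$, and for $a\in U\setminus\{b\}$, let $K_{\iota a}(x_b,x_a)$ be its total weight on the positions owned by $a$. This is a sum of $r$ nonnegative products.

A pair $\{a,b\}$ thus carries at most $m$ kernels, counting both directions. We call the corresponding rows the *rows of the pair*. A value of the pair is *safe* if all these kernels are at most $e^p$.

**Attainable levels.** For a pair $\{a,b\}$ and its current distributions, let $\mathcal C_c$ be the set of finite mixtures $\pi$ of product distributions such that

- every component $\mu'_a\times\mu'_b$ has $\mu_a'\le\delta^{-c}\mu_a$ and $\mu_b'\le\delta^{-c}\mu_b$;
- $\pi\le e^{3Jtc}\mu_a\times\mu_b$ on the safe set.

For a row $\iota$ of the pair with kernel $K$, let $\mathrm{lev}_\iota(c)$ be the largest $j\le J$ such that some $\pi\in\mathcal C_c$ has $\pi[K<\theta_j]\le e^{-t}$. This is nondecreasing in $c$. For $j\le J$,
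$$\pi\in\mathcal C_c\ \text{ and }\ j\ge\mathrm{lev}_\iota(c+1)\quad\Longrightarrow\quad\pi[\text{safe and }K>4\theta_{j+1}]\le e^{-t}.\tag{1}$$

For $j=J$ the event in (1) is empty. If (1) failed for $j<J$, we could apply Lemma A.1 with $\theta=\theta_{j+1}$. Since $(e^p/\theta_1)^{2t}\le e^{3Jt}$, the resulting $\pi'$ lies in $\mathcal C_{c+1}$. It has $\pi'[K<\theta_{j+1}]\le e^{-t}$, a contradiction.

**An attempt on $\{a,b\}$.** By pigeonhole, choose $c\in[mJ+1]$ with $\mathrm{lev}_\iota(c)=\mathrm{lev}_\iota(c+1)$ for all rows of the pair. Pick one of these rows uniformly, and let $\pi\in\mathcal C_c$ witness its level. The marginals of $\pi$ satisfy $\gamma\pi_a\le\mu_a$ and $\gamma\pi_b\le\mu_b$.

- With probability $\gamma$ the attempt *succeeds*. Replace $(\mu_a,\mu_b)$ by a component of $\pi$, drawn by its mixture weight. The pair becomes *linked* for this stage. The link has level $\mathrm{lev}_\iota(c)$ for each row $\iota$ of the pair, computed before the replacement. It is *dedicated* to the picked row.
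- Otherwise the attempt *fails*. Replace $\mu_a$ by $(\mu_a-\gamma\pi_a)/(1-\gamma)$, and likewise for $b$.

A success costs 1 and a failure costs $\gamma$. The cost is charged to both tokens. A token *retires* for the stage when its cost in the stage reaches $144HTJQ$.

Let $n_{\iota j}$ count the links having level $j$ for row $\iota$. The *floor* of $\iota$ is the largest $j\ge1$ with $n_{\iota j}\ge T$, or 0 if there is none.

**Stage $\ell$** has three steps. Unspecified choices follow fixed rules.

1. **Link.** A row $\iota$ with owner $b$ may call an attempt on $\{a,b\}$, for $a\in U\setminus\{b\}$, if $a$ has not retired, the pair is unlinked, and $\mathrm{lev}_\iota(1)$ exceeds the floor of $\iota$. Each row has $\lceil2(TJ+\lambda)/\gamma\rceil$ calls. Continue until no call is possible.

2. **Select.** For each position $i$, form a set $P_i$. It contains the owner of $i$, if live. For each row $\iota$ at $i$ and each $j\ge1$ with $n_{\iota j}<S$, it also contains the tokens counted by $n_{\iota j}$. Thus $|P_i|\le R$.

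   Sample $V\subseteq U$ at rate $f$. Call a token *eligible* if it has not retired and lies in at most $\Delta$ sets $P_i$. Choose a maximal set $U'$ of eligible tokens in $V$ with $|U'\cap P_i|\le1$ for all $i$. Freeze $U\setminus U'$, one token at a time.

3. **Prune.** Each row at position $i$ deletes the positions owned by $U'\setminus P_i$ and renormalizes. If no weight remains, it attends to $i$ alone. The new owner of $i$ is the element of $U'\cap P_i$, or a fresh dummy if there is none.

The three properties are preserved, since $\Delta\le Q_{\ell+1}$. After stage $L$, freeze the remaining tokens one at a time. Call the final input $X$.

Each $\mu_a$ is a martingale, and each move changes at most two of them. Hence, for fixed $E$,
$$(\mu_a\times\mu_b)(E)\text{ is a martingale under every move except an attempt on }\{a,b\}.\tag{2}$$

### A.3 Property of the Random Input

**Lemma A.2.**

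- **Part 1.** *In each stage, a row calls at most $TJ$ successful attempts, at most $n/(4Q)$ tokens retire, and each token has cost at most $\Lambda$.*
- **Part 2.** *A live token always has density at most $e^D$.*
- **Part 3.** $\Pr[X\notin\mathcal D_0]\le4n^{-2.5}$.

**Proof of Part 1.** A success called by $\iota$ increments some $n_{\iota j}$ with $j$ above the floor, so that count was below $T$. This happens at most $TJ$ times.

The calls of one row therefore cost at most $3TJ+2\lambda+1\le6TJ$. The total charge is at most $36nHTJ$, which bounds the number of retired tokens. A retired token is charged only by its own rows, of which there are at most $HQ$. So its cost is at most $144HTJQ+1+6HTJQ\le\Lambda$.

**Proof of Part 2.** A success multiplies a density by at most $1/\gamma$. A failure multiplies it by at most $1/(1-\gamma)\le\gamma^{-\gamma}$.

**Proof of Part 3.** For $a\ne b$, apply Part 1 of Lemma 4.1 just before the first of the two is frozen, and then use (2). Each $X_a$ is uniform, so the same bound holds for $s_{aa}$ by Hoeffding's inequality. Take a union bound. ∎

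The next two lemmas show that later stages do not spoil stage $\ell$.

**Lemma A.3.** *Condition on the history up to a stopping time in stage $\ell$, after which that stage makes no attempt on $\{a,b\}$. For every set $E$ determined by this history,*
$$\Pr[(X_a,X_b)\in E,\ X\in\mathcal D]\le e^{t_\ell-\lambda}(\mu_a\times\mu_b)(E).$$

*Proof.* At the start of each later stage in which both tokens are live, intersect $E$ with that stage's safe set. If $X\in\mathcal D$, then $(X_a,X_b)$ is safe in every stage, because the pruned run is a run. So the event in question does not change.

Let $Y=(\mu_a\times\mu_b)(E)$, and consider an attempt on $\{a,b\}$ in stage $j$. Given success, the new $Y$ has mean at most $e^{\tau_j}Y$. Given failure, it is at most $(1-\gamma_j)^{-2}Y$.

Discount $Y$ by $e^{-\tau_j}$ at each such success and by $e^{-3\gamma_j}$ at each such failure. We have $\gamma+e^{-3\gamma}/(1-\gamma)\le1$. Together with (2), this makes the discounted quantity a supermartingale.

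The pair succeeds at most once per stage. So the total discount factor is at least $\exp(-\sum_{j>\ell}(\tau_j+3\Lambda_j))\ge e^{\lambda-t_\ell}$. At the end, $Y$ is the indicator of $(X_a,X_b)\in E$. ∎

**Lemma A.4.** *If the following conditions hold at the end of Step 1 of stage $\ell$*

- *row $\iota$ has owner $b$ and floor $j$;*
- *$W$ is the set of tokens in $U\setminus\{b\}$ not linked to $b$;*
- *$F_a=\min(K_{\iota a}/(4\theta_{j+1}),1)$,*

*then, with probability at least $1-e^{-\lambda}$,*
$$\sum_{a\in W\cap V}F_a(X_b,X_a)\le\frac\epsilon4\sum_{a\in W\setminus V}F_a(X_b,X_a)+2t_\ell .$$

*Proof.* Put $g_a=e^{F_a}$ for $a\in V$, and $g_a=e^{-\epsilon F_a/4}$ otherwise. Define
$$Y=\mathbb E_{x\sim\mu_b}\prod_{a\in W}\big(\mathbb E_{y\sim\mu_a}g_a(x,y)\big)^{1/2}.$$

Fix $x$, and let $\bar F_a=\mathbb E_yF_a(x,y)$ at the end of Step 1. Averaged over $V$, the factor for $a$ is at most
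$$f(1+\bar F_a)+(1-f)(1-\epsilon\bar F_a/16)\le1.$$
The factors are independent, so $\mathbb EY\le1$ just after $V$ is sampled.

A later move not involving $b$ changes at most two factors. By Cauchy–Schwarz and the martingale property, it does not increase $Y$ in expectation. Freezing $b$ preserves the expectation.

Now consider an attempt on $\{a,b\}$. For every $x$, a success multiplies the product by at most $e^{1/2}$, since $\max g_a\le e\min g_a$. A failure multiplies it by at most $(1-\gamma)^{-1/2}\le e^\gamma$. Also, $\mu_b$ is a martingale.

Thus $Ye^{-c}$ is a supermartingale, where $c\le t_\ell-\lambda$ is the later cost of $b$. By Markov's inequality, the final $Y$ is at most $e^{t_\ell}$ with probability at least $1-e^{-\lambda}$. Take logarithms. ∎

### A.4 The Pruned Run Is Accurate

**Lemma A.5.** *Outside an event $\mathcal B$ of probability at most $n^{-35}$, we have*

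- **Part 1.** *At least two tokens are live after stage $L$.*
- **Part 2.** *If $X\in\mathcal D$, the pruned run on $X$ is an $\epsilon$-run.*

*Proof.* The event $\mathcal B$ is the union of the failure events below. There are at most $n^5$ of them, each of probability at most $e^{-\lambda}$.

**Proof of Part 1.** Suppose $|U|\ge n/Q$. At most $n/(4Q)+3nR/\Delta=n/(2Q)$ tokens are ineligible. By Lemma 3.2, the set $V$ contains at least $fn/(4Q)-\lambda\ge fn/(8Q)$ eligible tokens, except with probability $e^{-\lambda}$.

Each chosen token excludes at most $\Delta R$ tokens, including itself. So $|U'|\ge n/Q_{\ell+1}$. By induction, at least $\sqrt n$ tokens survive.

**Proof of Part 2.** Fix a stage and a row $\iota$ at position $i$ with owner $b$. Write $n_j=n_{\iota j}$ and $K_a=K_{\iota a}(X_b,X_a)$, and let $j_*$ be the final floor. For each $j$ or $a$, each statement below fails jointly with $X\in\mathcal D$ with probability at most $e^{-\lambda}$.

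(a) The row does not use all its calls. This follows from Lemma 3.2, since it has at most $TJ$ successes.

(b) At least $n_j/(2m)-\lambda$ links of level $j$ are dedicated to $\iota$. Also, at most $2fn_j+\lambda$ of the tokens linked at level $j$ lie in $V$. Both follow from Lemma 3.2, since neither the levels nor the success probability depend on the picked row.

(c) If $a$ is linked at level $j$, then $K_a\le4\theta_{j+1}$. Also, if the link is dedicated to $\iota$, then $K_a\ge\theta_j$. Indeed, given success, the new product distribution has mean $\pi$. Apply (1), the choice of $\pi$ and Lemma A.3.

(d) If the row has calls left and $a$ is neither linked nor retired, then $K_a\le4\theta_{j_*+1}$. Indeed, $\mathrm{lev}_\iota(1)\le j_*$ at the end of Step 1. Apply (1) to $\mu_a\times\mu_b\in\mathcal C_0$, and then Lemma A.3.

(e) The conclusion of Lemma A.4 holds.

Assume (a)–(e) and $X\in\mathcal D$. Let $Z\ge e^{-p}$ be the row's normalizer before deletion. If $n_j\ge S$, then $\lambda\le fn_j$, so at least $n_j/(4m)$ links of level $j$ are dedicated to $\iota$. Therefore
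$$\sum_{j\ge1:\ n_j\ge S}n_j\theta_j\le4mZ .\tag{3}$$

The deleted tokens lie in $V\setminus P_i$ and have not retired. They are of three kinds.

- Tokens linked at level 0, and unlinked tokens when $j_*=0$, have total weight at most $4n\theta_1\le\epsilon Z/4$.
- Tokens linked at a level $j\ge1$ have $n_j\ge S$, by the definition of $P_i$. By (b), (c) and (3), their total weight is at most $\sum_{j:\,n_j\ge S}3fn_j\cdot16\theta_j\le192fmZ\le\epsilon Z/4$.
- Unlinked tokens when $j_*\ge1$ have total weight at most $\epsilon Z/4+32t\theta_{j_*}$, by (d) and (e). Since $n_{j_*}\ge t/f\ge S$, inequality (3) gives $32t\theta_{j_*}\le128fmZ\le\epsilon Z/4$.

So the deleted weight is at most $\epsilon Z$. The attention vector moves by at most $\epsilon$ in total variation. ∎

### A.5 Proof of Theorem 6.1

Stop the final freezing when two live tokens $a,b$ remain. By Lemmas A.2 and A.5 and Markov's inequality, we can fix a history up to this point with
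$$\Pr[X\notin\mathcal D_0]\le0.01,\qquad\Pr[\mathcal B]\le n^{-30}.$$
Now $(X_a,X_b)\sim\mu_a\times\mu_b$. Each final state depends on at most one of the two tokens. So the readout of the pruned run has the form $G_a(X_a)+G_b(X_b)$. By correctness on $\mathcal D_0$, it is positive with probability at most $0.02$.

Let $u_a,u_b$ be medians of the two terms. Both terms are at least their medians with probability at least $1/4$. Hence $u_a+u_b\le0$.

Let $A$ be the set of values $x_a$ for which $G_a(x_a)\le u_a$ and every score involving $a$ but not $b$ lies in $[-3,3]$. Define $A'$ in the same way for $b$. Both sets have probability at least $0.49$. The scores among frozen tokens lie in $[-3,3]$, since $X\in\mathcal D_0$ has positive probability.

Conditioned on $A\times A'$, the two tokens are independent with densities at most $e^{D+1}$. By Part 2 of Lemma 4.1,
$$\Pr[(X_a,X_b)\in A\times A',\ X\in\mathcal D_1]\ge0.49^2n^{-25}>\Pr[\mathcal B].$$
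So some input in $\mathcal D_1$ has an $\epsilon$-run whose readout is at most $u_a+u_b\le0$. That run gives label 0, a contradiction. ∎

## B Cross-Attention Dataset

Suppose that the conditions of Theorem 6.2 hold but $\log r<\sqrt N/\kappa^{CL}$. Then $\sqrt N\ge\kappa^{CL}/2$ and $L\le\kappa$.

### B.1 Definition of a Seminorm

Put $\epsilon_0=\epsilon/(4\sqrt H)$. Fix an $(\epsilon_0/2)$-net of the unit ball with at most $(5/\epsilon_0)^{d_v}$ points. We consider only transcripts with entries in this net. There are at most $e^w$ of them, where $w=\lceil LHd_v\log(5/\epsilon_0)\rceil$. Our assumptions give $n\ge2N^2w$.

A context is *separated* if any two keys share at most $N/2$ support coordinates. A uniform context is separated with probability at least $1-n^22^N(4N^4)^{-N/2}\ge1/2$.

A *configuration* $\sigma$ selects at most one key position in each group and assigns it a count in $\{0,\dots,N-1\}$. Let $|\sigma|$ be the number selected. Given $X$, let $q\sim\sigma$ be uniform subject to these counts. For $F(q,X)\ge0$, define
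$$F_\sigma(X)=\mathbf 1[X\text{ separated}]\cdot\mathbb E_{q\sim\sigma}F(q,X),\qquad\|F\|=\max_\sigma e^{-|\sigma|/N}\|F_\sigma\|_w .$$
Here $\|\cdot\|_w$ is the $L^w$ norm over uniform $X$. The quantity $\|F\|$ is monotone, homogeneous and subadditive.

The *rank* of $F$ is the dimension of the span of the functions $F(\cdot,X)$.

### B.2 Property of Low-Rank Functions

**Fact B.1.** *Let a univariate polynomial of degree at most $\sqrt N/100$ be bounded in absolute value by $M$ on $\{0,\dots,N-1\}$. Then it changes by at most $M/1000$ between consecutive integers of $[0,N]$.*

*Proof.* Let $M'$ be its maximum absolute value on $[0,N]$. The Markov brothers' inequality bounds the derivative by $2\deg^2M'/N\le M'/5000$. Hence $M'\le M+M'/5000$. ∎

**Lemma B.2.** *There is an absolute constant $c>0$ such that, if the following conditions hold*

- *$B\ge1$ and $B+\log n\le c\sqrt N$;*
- *$0\le F,G\le e^B$, and both have rank at most $e^B$;*
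- *$\|F\|\ge e^{-B}$ and $\|G\|\le\|F\|/500$,*

*then $F>G$ at some input in $\mathcal E_0$ and at some input in $\mathcal E_1$.*

*Proof.* Let $\sigma$ attain $\|F\|$, and put $A=\|F_\sigma\|_w\ge e^{-B}$. Then $|\sigma|\le2BN$, so we can fix $N$ groups that $\sigma$ does not use. Let $X_\sigma$ denote the keys selected by $\sigma$.

**Step 1: Finding keys that are well spread.** Let $\pi$ be the distribution of contexts with density $(F_\sigma/A)^w\le e^{2Bw}$. Its relative entropy from the uniform distribution is at most $2Bw$.

Split the keys of the $N$ fixed groups into $n/N^2\ge2w$ disjoint tuples, each with one key per group. By the chain rule and superadditivity of relative entropy, some tuple $Y$ satisfies
$$\mathbb E_\pi\log\rho\le B,\qquad\text{where }\rho=\pi(Y\mid X_\sigma)/\mathrm{unif}(Y).$$
The negative part of $\log\rho$ has mean at most 1, so $\pi[\rho>e^{4B+4}]\le1/4$. Also $\pi[F_\sigma<A/4]\le4^{-w}\le1/4$. Define
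$$h(X)=(F_\sigma/A)^{w-1}\cdot\mathbf 1[\rho\le e^{4B+4},\ F_\sigma\ge A/4].$$
Then
$$\mathbb E\,hF_\sigma\ge A/2,\qquad\|h\|_{w/(w-1)}\le1,\qquad h\le4(F_\sigma/A)^w\,\mathbf 1[\rho\le e^{4B+4}].\tag{4}$$

**Step 2: Passing to polynomials.** Let $z\in\{\pm1\}^{N^2}$ record whether $q$ agrees with each nonzero entry of the keys in $Y$. Under $q\sim\sigma$, it is uniform for every $X$. Put
$$P_F(z)=\mathbb E_X\big[h(X)\,\mathbb E_{q\sim\sigma}[F\mid z]\big].$$
Its Fourier coefficient at $S$ is $\mathbb E_X[h\,\mathbb E_{q\sim\sigma}[\pm F\chi_{I}(q)]]$. Here $\chi_I$ is the parity on a set $I=I(Y,S)$ of coordinates. For uniform $Y$, this set is uniform among $(4N^4)^{|S|}$ distinct sets.

Fix the part of $q$ in the groups used by $\sigma$. Its law given $X$ depends only on $X_\sigma$. As functions of the remaining uniform coordinates, all the $F(\cdot,X)$ lie in one space of dimension at most $e^B$. Let $\Pi$ be the orthogonal projection onto that space. Then
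$$|\mathbb E F\chi_I|\le e^B\|\Pi\chi_I\|_2,\qquad\textstyle\sum_I\|\Pi\chi_I\|_2^2\le e^B .$$

By the last bound in (4), conditionally on $X_\sigma$ we may take $Y$ uniform at the cost of a factor $4e^{4B+4}$. Cauchy–Schwarz now gives
$$|\widehat P_F(S)|\le e^{6B+6}(2N^2)^{-|S|}.$$
There are at most $N^{2j}$ sets $S$ of size $j$. So truncating at degree $D=\lfloor\sqrt N/100\rfloor$ changes $P_F$ by at most $e^{6B+6}2^{-D}\le10^{-4}A$.

Let $P_F(t)$ be the average of $P_F(z)$ over all $z$ with count vector $t\in\{0,\dots,N\}^N$. By symmetrization within each key, it is within $10^{-4}A$ of a polynomial $\widetilde P_F(t)$ of total degree at most $D$. Define $P_G$ and $\widetilde P_G$ in the same way, with the same $h$.

**Step 3: Inserting the outlier.** Let $\mathcal T=\{0,\dots,N-1\}^N$. Each $t\in\mathcal T$ extends $\sigma$ to a configuration of size $|\sigma|+N$. By Hölder's inequality and (4),
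$$P_G(t)\le e^{|\sigma|/N+1}\|G\|\le eA/500.$$
Hence $|\widetilde P_G|\le A/100$ on $\mathcal T$.

The mean of $P_F(z)$ is at least $A/2$, and count vectors outside $\mathcal T$ contribute at most $N2^{-N}e^B$. So the maximum $M$ of $|\widetilde P_F|$ on $\mathcal T$ is at least $A/3$. Since $P_F\ge0$, it is attained with a positive value at some $t^*$.

Set a uniformly random set of $j$ coordinates of $t^*$ to $N-1$. The expected value of $\widetilde P_F$ is a polynomial in $j$ of degree at most $D$, bounded by $M$ on $\{0,\dots,N\}$. By Fact B.1, some single coordinate can be set to $N-1$ while keeping $\widetilde P_F\ge0.999M$.

Raise that coordinate to $N$, and call the result $t'$. Fact B.1 along this coordinate gives $\widetilde P_F(t')\ge0.998M$ and $\widetilde P_G(t')\le A/50$. Therefore $P_F-P_G\ge A/4$ at both $t^*$ and $t'$.

The function $h$ is supported on separated contexts. In such a context, an unselected key has at least $N/2$ support coordinates on which $q$ is unconstrained. So some unselected key has count $N$ with probability at most $n2^{-N/2}$. These inputs contribute at most $e^Bn2^{-N/2}<A/4$.

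All other inputs lie in $\mathcal E_0$ under $t^*$, and in $\mathcal E_1$ under $t'$. The lemma follows. ∎

### B.3 Proof of Theorem 6.2

Rescale the features so that all normalizers lie in $[1,e^{2p}]$. Let $k_\ell=M^{L-\ell+1}$, where $M=\lceil\kappa^{C_1}\rceil$ for a large constant $C_1$. Then $\sum_{j>\ell}k_j\le2k_\ell/M$.

For a transcript $y$, define the following functions of $(q,X)$:
$$U_\ell=\prod_hZ_{\ell h}^{2k_\ell},\qquad V_\ell=U_\ell\prod_h\Big(1-\frac{\|o_{\ell h}-y_{\ell h}\|^2}4\Big)^{k_\ell},$$
$$F^y=V_1\cdots V_L,\qquad G^y_\ell=V_1\cdots V_{\ell-1}U_\ell,\qquad G^y=\sum_\ell e^{-3k_\ell\epsilon^2/16}G^y_\ell .$$
Put $\Phi=\max_y\|F^y\|$.

**Step 1: The functions have low rank.** For each head,
$$Z^2(1-\|o-y\|^2/4)=Z^2-\tfrac14\big\|\textstyle\sum_j\langle\varphi,\psi_j\rangle(v_j-y)\big\|^2 .$$
This is a quadratic form in $\varphi$. For fixed $y$, its coefficients depend only on $X$, and $\varphi$ depends only on $q$. So $F^y$ and $G^y$ have rank at most $Lr^{4Hk_1}$. Their values lie in $[0,Le^{8pHk_1}]$.

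**Step 2: Where $F^y>G^y$, the transcript is accurate.** Suppose $\|o_{\ell h}-y_{\ell h}\|>\epsilon$ for some $\ell,h$. Then $V_\ell\le e^{-k_\ell\epsilon^2/4}U_\ell$. The later factors multiply to at most $e^{8pHk_\ell/M}\le e^{k_\ell\epsilon^2/16}$. Hence $F^y\le G^y$.

**Step 3: $\|G^y\|$ is small.** We use Maurey's sampling argument. The average of $j$ values drawn by the attention weights has mean squared distance at most $1/j$ from $o$. Take $j=\lceil4/\epsilon_0^2\rceil$, and round all such averages to the net.

For each $X$ and each head, this gives a list of at most $(2n)^j$ net points. Every possible output of the head is within $\epsilon_0$ of the list. Put $\Gamma=LHj\log(2n)\le\kappa^{O(1)}$.

Given $y,\ell,q,X$, keep $y$ before layer $\ell$. From layer $\ell$ on, successively choose list points within $\epsilon_0$ of the true outputs. We have $U_i\ge1$ and $(1-\epsilon_0^2/4)^H\ge e^{-\epsilon^2/32}$. So the resulting transcript $y'$ satisfies
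$$G_\ell^y(q,X)\le e^{k_\ell\epsilon^2/16}F^{y'}(q,X).$$

For fixed $X$, at most $e^\Gamma$ transcripts $y'$ arise as $q$ varies. Thus, for every $\sigma$,
$$(G^y_\ell)_\sigma(X)\le e^{\Gamma+k_\ell\epsilon^2/16}\max_{y'}(F^{y'})_\sigma(X).$$
The $L^w$ norm of a maximum of $e^w$ functions is at most $e$ times the largest of their norms. Therefore
$$\|G_\ell^y\|\le e^{1+\Gamma+k_\ell\epsilon^2/16}\Phi,\qquad\|G^y\|\le Le^{1+\Gamma-M\epsilon^2/8}\Phi\le\Phi/1000 .$$
Since $G_1^y\ge1$, we have $\|G_1^y\|\ge1/2$. The first inequality then gives $\Phi\ge\exp(-\kappa^{O(L)})$.

**Step 4: The contradiction.** Choose $y$ attaining $\Phi$. By subadditivity, there is a label $\ell_*\in\{0,1\}$ for which
$$F=F^y\cdot\mathbf 1[g(q,y)=\ell_*]$$
has $\|F\|\ge\Phi/2$. Multiplying by a function of $q$ does not increase the rank.

So $F$ and $G^y$ satisfy the conditions of Lemma B.2 with $B=\kappa^{O(L)}\log r$, provided $C$ is large. We obtain an input in $\mathcal E_0$ and an input in $\mathcal E_1$ at which $F>G^y$.

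By Step 2, the transcript $y$ is $\epsilon$-accurate on both inputs. Since $F>0$ there, both receive label $\ell_*$. This contradicts correctness. ∎
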